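# Vanishing Adversarial Capacity of Long Optical Fiber with Normal Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time nonlinear Schrödinger model of a lossless fiber with normal dispersion is studied under energy-limited adversarial noise. Inputs have bounded peak power (more generally, bounded mean fourth power) and bounded mean-square derivative. The adversary knows the input and may add both a launch error and distributed noise. It is shown that at any fixed signal-to-noise ratio, however large, the zero-error capacity per unit time tends to zero as the fiber length $L$ grows. It is $O(L^{-\rho})$ for every $\rho<1/4$. The signal duration is taken to infinity first, and the receiver is unrestricted. If either dispersion or nonlinearity is removed, the capacity at high signal-to-noise ratio stays bounded away from zero. In the proof, an arbitrary input is perturbed into a dense train of dark solitons, whose eigenvalues are then detuned so that the fiber sorts them into a standard arrangement.

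## I. Introduction

Dispersion and Kerr nonlinearity are both reversible, so they destroy information only through their interaction with noise. How much is lost in this way is a long-standing question. The rates achieved by conventional receivers reach a peak and then fall [2]. These rates are lower bounds on capacity, however, and do not establish a true nonlinear limit [3].

Rigorous results mostly concern simplified models. A discretized nonlinear Schrödinger channel has capacity at most $\log(1+\mathrm{SNR})$, the value for the linear channel [4]. In the per-sample nondispersive channel, the phase is lost at high power and the amplitude survives [5]; see [6] for nondispersive waveforms. For a fixed number of time samples, the split-step model keeps only one real degree of freedom at high power if its steps are fixed [7], and at least half of them if the steps are infinitely fine [8]. The continuous equation is integrable, which is the basis of nonlinear frequency-division multiplexing [9]. One might therefore expect its conserved spectral amplitudes to carry a positive rate over any distance, although simulations show degradation for long bursts [10].

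Rafie Borujeny and Kschischang [1] replaced random noise by an energy-limited adversary. They showed that in a nondispersive fiber at high power, the adversary can erase the phase at vanishing cost. It perturbs the amplitude slightly and lets the fiber convert the perturbation into a rotation. They left open both the extension to the full equation and the use of such a model to estimate capacity.

This paper proves a converse for the full equation with normal dispersion. We keep the adversarial effort of [1] and also allow a launch error of arbitrarily small power. The inputs obey peak-power (or fourth-moment) and bandwidth constraints. We show that at fixed SNR the capacity per unit time tends to zero with the fiber length. Thus no positive fraction of the degrees of freedom survives, whereas at high SNR the capacity stays positive under dispersion alone or nonlinearity alone. We know of no earlier result showing that the capacity per unit time of this equation vanishes with length at fixed SNR. The theorem concerns worst-case noise and makes no claim about Gaussian noise.

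The mechanism is a deliberate form of Gordon–Haus jitter [11]. Changing the eigenvalue of a soliton by about $R/L$ moves its arrival time by about $R$. If a waveform consists entirely of solitons, the adversary can therefore rearrange them within windows of length $R\ll L$ at almost no cost. The receiver learns little more than how many solitons of each kind each window held. Two difficulties must be overcome: arbitrary waveforms are not made of solitons, and each soliton collides with on the order of $L$ others, all of which are being steered as well.

The argument draws on soliton-gas theory. The kinetic description of a dense gas is due to El [12], and its reduction to finitely many species is studied in [13]. Solitons in dense states were located rigorously by Aggarwal [14] for the thermal Toda lattice and by Doyon [15] for the Korteweg–de Vries equation. Local approximation by reflectionless potentials goes back to Marchenko [16]. These works describe or approximate given states. What is added here is an approximation with small error per unit time, together with simultaneous control of all the solitons.

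Section II defines the channel, and Section III states the capacity results. Section IV converts waveforms into soliton trains. Section V steers these trains and proves the main theorem. Limitations are discussed in Section VI, and conclusions are drawn in Section VII.

## II. Channel Model

The signal obeys

$$
\frac{\partial q}{\partial z}=-i\frac{\beta_2}{2}\frac{\partial^2q}{\partial t^2}+i\gamma|q|^2q+n(z,t),\qquad 0\le z\le L,\quad t\in\mathbb R. \tag{1}
$$

Normal dispersion means $\beta_2>0$, with $\gamma>0$. In this case the problem is well posed for square-integrable data and noise, by the argument of [17]. All trajectories constructed for the converse are smooth and compactly supported in $t$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

The input alphabet $\mathcal X_T$ consists of the $x\in H^1(\mathbb R)$ that vanish outside $[0,T]$ and satisfy

$$
\int|x|^4\,dt\le P^2T,\qquad \int|x'|^2\,dt\le W^2PT. \tag{2}
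$$

The first condition follows from the peak-power constraint $|x|^2\le P$. The second limits the bandwidth in the mean-square sense.

The adversary sees $x$. It chooses a launch error $e$, so that $q(0,\cdot)=x+e$, and a distributed noise $n$, subject to

$$
\|e\|^2\le NT,\qquad \int_0^L\|n(z,\cdot)\|^2\,dz\le \frac{NT}{L}. \tag{3}
$$

The second integral is the effort of [1]. The factor $1/L$ ensures that $\int_0^L\|n\|\,dz\le\sqrt{NT}$. Noise therefore does not accumulate with length, and $P/N$ is a fixed SNR.

The *noise ball* $B(x)$ is the set of outputs $q(L,\cdot)$ reachable from $x$ under (3). A *code* is a subset of $\mathcal X_T$ with pairwise disjoint noise balls. In the spirit of [18], the zero-error capacity per unit time is

$$
\mathsf C(L)=\limsup_{T\to\infty}\frac1T\log_2\sup\{|\mathcal C| : \mathcal C\subset\mathcal X_T\text{ is a code}\}.
$$

## III. The Capacity of a Long Fiber

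**Theorem 1.** *Let $\beta_2,\gamma,P,W,N>0$ and $0<\rho<1/4$. There is an $L_0$ with the following property. For each $L\ge L_0$ and all sufficiently large $T$, some set of at most $2^{TL^{-\rho}}$ waveforms meets $B(x)$ for every $x\in\mathcal X_T$. In particular,*

$$
\mathsf C(L)\le L^{-\rho}\qquad\text{for all }L\ge L_0 .
$$

*Proof:* See Section V-C. ∎

Both effects in (1) are needed for this conclusion.

**Theorem 2.** *If $\gamma=0$ or $\beta_2=0$, then for every $L$,*

$$
\mathsf C(L)\ge\frac{W}{2\pi}\log_2\frac{P}{64\pi eN}.
$$

*Proof:* See Appendix A. ∎

In Theorem 1 the adversary forces the output into a small set that does not depend on the code. This gives a strong converse.

**Corollary 1.** *In the setting of Theorem 1, a scheme with $2^{T\mathsf R}$ equally likely messages decodes correctly against this adversary with probability at most $2^{-T(\mathsf R-L^{-\rho})}$. This holds even if the encoder and decoder share randomness.*

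The substitution $q\mapsto s\,q(s^2z,st)$ preserves (1)–(3) and acts on the parameters by

$$
(P,N,W,L,T)\mapsto(s^2P,\ s^2N,\ sW,\ L/s^2,\ T/s). \tag{4}
$$

Theorem 1 can therefore also be read as a statement about one fiber.

**Corollary 2.** *Fix a fiber with normal dispersion, and let $(P,N,W)=(s^2P_0,s^2N_0,sW_0)$. As $s\to\infty$, the spectral efficiency $\mathsf C/W$ is $O(P^{-\rho})$ for every $\rho<1/4$.*

## IV. From Waveforms to Soliton Trains

### A. Normalization

Conjugating $q$ and rescaling $q$ and $t$ turns (1) into $iq_z+q_{tt}-2|q|^2q=in$. This changes $P,W,N$ by constant factors.

Clipping $|x|$ at level $A$ costs energy at most $P^2T/A^2$ and does not increase $|x'|$. Mollifying over a width $s$ then costs at most $s^2W^2PT$. Hence each input lies within $\frac12\sqrt{NT}$ of a smooth function $\hat x$ whose derivatives of all orders have bounds depending only on $P,W,N$.

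Now apply (4) with a small factor $\varepsilon$, multiply $q$ by $e^{2iz}$, and write $L,T$ for the rescaled length and duration. The equation becomes

$$
iq_z+q_{tt}-2(|q|^2-1)q=in, \tag{5}
$$

the noise power becomes $\varepsilon^2N$, and

$$
|\hat x^{(j)}|\le A_j\varepsilon^{j+1},\qquad j\ge0, \tag{6}
$$

with $A_j$ independent of $\varepsilon$. Put

$$
\Lambda=\varepsilon^{-1000},\qquad \mu=\Lambda^{0.7},\qquad \Gamma=\Lambda^{0.1}.
$$

Time is divided into *slots* of length $\Lambda$, and "to the right" means at larger $t$. A *segment* is a smooth function that is supported in $[3\mu,\Lambda-3\mu]$ and satisfies (6). After enlarging the $A_j$, the restriction of $\hat x$ to any slot agrees with a translated segment except within $4\mu$ of the ends of the slot.

We first fix $\varepsilon$ sufficiently small and then take $L$ sufficiently large. Constants $C,c>0$ are independent of both. The notation $O^*(u)$ means a quantity bounded by $C_\varepsilon u\log^CL$, where $C_\varepsilon$ may depend on $\varepsilon$.

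### B. Dark Multisolitons

Let $S$ be a finite index set, with distinct angles $\theta_j\in(0,\pi)$ and real numbers $\kappa_j$. Define

$$
G(\theta,\theta')=2\log\left|\frac{\sin\frac12(\theta+\theta')}{\sin\frac12(\theta-\theta')}\right|>0
$$

and, for $I\subset S$, the weight

$$
w(I)=\exp\Big(\sum_{j\in I}\big(\kappa_j-2t\sin\theta_j+2z\sin2\theta_j\big)-\sum_{\{j,k\}\subset I}G(\theta_j,\theta_k)\Big). \tag{7}
$$

Regard $I$ as a random set with probabilities proportional to $w(I)$. The classical dark multisoliton formula [19], [20] states that

$$
q(z,t)=\mathsf E\exp\Big(2i\sum_{j\in I}\theta_j\Big) \tag{8}
$$

solves (5) with $n=0$, and that $1-|q|^2=\partial_t^2\log\sum_Iw(I)$. The last expression is the variance of $\partial_t\log w(I)$, and $q_t$ is a covariance with that variable. Thus

$$
|q|\le1,\qquad |q_t|\le1. \tag{9}
$$

We call $\log[w(I\cup\{j\})/w(I\setminus\{j\})]$ the *field* of soliton $j$ at $I$. At $z=0$ we write

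$$
w_j^+(t)=w(\{j\}),\qquad w_j^-(t)=w(S\setminus\{j\})/w(S).
$$

### C. Blocks

**Definition 1.** A *block* is a multisoliton at $z=0$ with at most $C\Lambda$ solitons, each of which satisfies

$$
\sin\theta_j\ge\tfrac12\Lambda^{-0.6},\qquad w_j^+(\Lambda-\mu)\le1,\qquad w_j^-(\mu)\le1. \tag{10}
$$

The last two conditions confine the solitons to the slot $[0,\Lambda]$.

**Theorem 3.** *For every segment $x$ there is a block $b$ with $|b-x|\le C\varepsilon^2$ on $[3\mu,\Lambda-3\mu]$. The block conditions and this estimate persist if, with the $\kappa_j$ fixed, all angles are shifted by a common amount in $[0,\Lambda^{-10}]$ and then perturbed by sufficiently small amounts depending on $x$.*

*Proof:* See Appendix B. ∎

By the Arzelà–Ascoli theorem, the segments have a finite $\varepsilon^2$-net in the uniform norm. Choosing one block for each member gives a finite *library*, independent of $L$.

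### D. Trains

Fix $0<\sigma<1/2$ and put

$$
m=\lceil\log^2L\rceil,\quad h=m^{-2},\quad R=\lceil L^\sigma\rceil,\quad K=R\lceil L^3/R\rceil,\quad \eta=R^2/L.
$$

**Definition 2.** A *train* places a library block in each of $K$ consecutive slots. The angles of each block are rounded to $h\mathbb Z$ and shifted by a common element of $h\mathbb Z\cap[0,\Lambda^{-10}]$. The resulting angles $\alpha_j$ must satisfy

$$
|\alpha_j-\alpha_k|\ge\Lambda^{-15}d^{-2}\quad\text{if the slots of $j$ and $k$ are $d$ apart, } 1\le d\le m. \tag{11}
$$

The shifts can always be chosen slot by slot from the right. Indeed, (11) excludes at most $C\Lambda^2(\Lambda^{-15}/h+m)$ of the more than $\Lambda^{-10}/h$ candidates.

We call $\alpha_j$ the *species* of soliton $j$. There are $g\le\pi/h=O^*(1)$ species. By (11), members of one species are more than $m$ slots apart.

A *detuning* is a choice of angles $\theta_j=\alpha_j+\delta_j$ with $|\delta_j|\le L^{-1/2}$, pairwise at least $L^{-20}$ apart. Let $t_j$ be the left end of the slot of $j$, and let $\kappa_j^b$ be its parameter in its block. Write $k\succ j$ if the slot of $k$ is to the right of that of $j$. The multisoliton of a detuned train is (8) with

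$$
\kappa_j=\kappa_j^b+2t_j\sin\theta_j+\sum_{k\succ j}G(\theta_j,\theta_k). \tag{12}
$$

Let $M_\beta(I)$ count the members of species $\beta$ in $I$. For a slot boundary $t$, let $M^t$ be the count vector of the solitons to its right. For any real vector $M$, put

$$
\varphi_\alpha(z,t,M)=2t\sin\alpha-2z\sin2\alpha+\sum_{\beta\ne\alpha}G(\alpha,\beta)M_\beta, \tag{13}
$$

and let $\xi_\alpha(z,t,M)$ be the derivative of the right side with respect to the angle $\alpha$. The *level* of soliton $j$ is

$$
\ell_j=-\kappa_j^b-\varphi_{\alpha_j}\big(0,t_j,M(\{k:k\succ j\})\big). \tag{14}
$$

It does not depend on the detuning.

**Theorem 4.** *Let $q$ be the multisoliton of a detuned train.*

*(i) If the slot $[t_0,t_0+\Lambda]$ carries the detuned block $b$, then on this slot*

$$
\big|q(0,t)-e^{2i\sum_k\theta_k}\,b(t-t_0)\big|\le\varepsilon^2,
$$

*where the sum runs over the solitons to the right of the slot.*

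*(ii) If $t$ is the $d$th slot boundary to the right of soliton $j$, then $\ell_j+\varphi_{\alpha_j}(0,t,M^t)\ge d$. If it is the $d$th to the left, this quantity is at most $-d$.*

*Proof:* See Appendix C. ∎

**Remark 1.** By (ii), the levels of one species increase from right to left, with gaps of at least $m$. Moreover, $M_\alpha^t$ is the number of levels of species $\alpha$ below $-\varphi_\alpha(0,t,M^t)$.

## V. Steering a Train

### A. Motion of the Species

Fix a train. Take the function that counts the levels of species $\alpha$ below a given value, and convolve it with a smooth probability density supported in $(-m/2,m/2)$ and bounded by $2/m$. Call the result $F_\alpha$. By Remark 1, it differs from the counting function by at most $1$, and $0\le F_\alpha'\le2/m$.

The counts at a general point $(z,t)$ will be compared with the solution $\bar M(z,t)$ of

$$
\bar M_\alpha=F_\alpha\big(-\varphi_\alpha(z,t,\bar M)\big)\quad\text{for every species }\alpha. \tag{15}
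$$

Put $\Phi_\alpha=\varphi_\alpha(z,t,\bar M)$ and $\Xi_\alpha=\xi_\alpha(z,t,\bar M)$.

**Theorem 5.** *System (15) has a unique solution, which is smooth. The first derivatives of $\bar M,\Phi,\Xi$ are $O^*(1)$, and $\bar M(0,t)=M^t+O^*(1)$ at every slot boundary. For some $c_\varepsilon>0$ independent of $L$ and of the train,*

$$
\partial_t\Phi_\alpha\ge c_\varepsilon h,\qquad \frac{d\,\Xi_\alpha}{dz}\ge c_\varepsilon h\ \text{ along every level curve of }\Phi_\alpha. \tag{16}
$$

*Proof:* See Appendix D. ∎

The level curves of $\Phi_\alpha$ play the role of soliton trajectories. The second inequality says that the effect of a detuning accumulates along a trajectory, whatever collisions occur.

### B. Trains of the Same Type

Divide the $K$ slots into *windows* of $R$ slots. A *group* is the set of solitons of one species in one window. The *type* of a train lists, for each group, its size and the integer $\lfloor L\sum\ell_j\rfloor$, where the sum runs over the group. Since $\ell_j=O^*(L^3)$,

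$$
\#\{\text{types}\}\le L^{6gK/R}. \tag{17}
$$

**Theorem 6.** *For each train $X$ there is a function $q^0$ with the following property. Every train $Y$ of the same type as $X$ has a detuning whose multisoliton satisfies*

$$
q^Y(z,t)=q^0(z,t)+O^*(\eta),\qquad L-1\le z\le L,\quad t\in\mathbb R .
$$

*The sum of the $\delta_j$ over any run of consecutive members of a species is $O^*(\eta)$.*

*Proof:* See Appendix E. ∎

### C. Proof of Theorem 1

Choose $\sigma$ with $\rho<\sigma<1/4$, and fix one reference train of each type. Cover $[0,T]$ by *frames* of $K$ slots. We construct the adversary's trajectory separately in each frame.

First build a train $Y$ from right to left. Suppose the solitons already placed have $2\sum\alpha_k=\phi$, and let $x_0$ be the segment of $\hat x$ in the next slot. Place there the library block of a net point within $\varepsilon^2$ of the segment $e^{-i\phi}x_0$, and shift it to satisfy (11).

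Let $X$ be the reference train of the type of $Y$. Apply Theorem 6 to $Y$ and to $X$ itself. This gives exact solutions $q^Y$ and $q^X$ that differ by $O^*(\eta)$ for $L-1\le z\le L$, and $q^X$ depends only on the type. Detuning changes each accumulated phase $\phi$ by $O^*(\eta)$. By Theorems 3 and 4, $|q^Y(0,t)-\hat x(t)|\le C\varepsilon^2$ except within $4\mu$ of the slot boundaries.

Let $\chi(t)$ be a smooth cutoff supported in the frame and equal to $1$ except within unit distance of its ends. Let $\varsigma(z)$ rise smoothly from $0$ on $[0,L-1]$ to $1$ at $z=L$. Define

$$
v(z,t)=\chi(t)\big[(1-\varsigma(z))\,q^Y(z,t)+\varsigma(z)\,q^X(z,t)\big].
$$

Join these functions over all frames. Let $e=v(0,\cdot)-x$, and define $n$ by substituting $v$ into (5). It remains to check (3) and count the outputs.

For the launch error,

$$
\|v(0,\cdot)-\hat x\|^2\le C(\varepsilon^4+\mu/\Lambda)T+CK\Lambda\le\tfrac14\varepsilon^2NT
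$$

when $\varepsilon$ is small and $T$ is large. Hence $\|e\|^2\le\varepsilon^2NT$.

By (9), $|n|\le C$ within unit distance of the frame ends. Elsewhere $n=0$ for $z\le L-1$, and $|n|\le C|q^X-q^Y|$ for $z\ge L-1$. The effort per unit time is therefore

$$
O(L/K)+O^*(\eta^2)=O^*(L^{4\sigma-2}),
$$

which is below $\varepsilon^2N/L$ for large $L$.

Finally, $v(L,\cdot)$ depends only on the types of the frames. By (17), the logarithm of the number of possible outputs is $O^*(T/R)$. Since $\sigma>\rho$, this is at most $TL^{-\rho}$ in the original units once $L$ is large. ∎

## VI. Discussion

### A. Receiver Noise

Suppose the adversary may also add an error of energy $NT$ at the receiver. That error can replace the interpolation in $z$, so the proof needs only $O^*(\eta)\to0$. Theorem 1 then holds for every $\rho<1/2$. We do not know the true exponent in either model.

### B. The Launch Error

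The launch error models a transmitter of finite SNR, and Theorem 2 shows that it is harmless when either effect is absent. In the proof it creates the soliton train. It has small average power, but it contains rare pulses well above the signal level and is not bandlimited. Whether distributed noise alone forces $\mathsf C(L)\to0$ is not settled here.

### C. Other Limitations

The adversary uses its knowledge of the input, so the argument does not bound the Shannon capacity under Gaussian noise. It also relies on the positivity of the weights (7), which fails for anomalous dispersion. An average-power constraint alone would not permit the clipping step of Section IV-A. Finally, the length $L_0$ given by the proof is far beyond that of any real link.

## VII. Conclusions

For inputs with bounded fourth moment and bandwidth, an informed adversary with arbitrarily small launch error and distributed noise drives the capacity per unit time of a normal-dispersion fiber to zero as its length grows. Neither dispersion nor nonlinearity does this alone. Integrability does not prevent the loss, because a positive rate would have to be carried by the arrangement of the solitons, and over a long fiber that arrangement is cheap to change.

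## Appendix A: Proof of Theorem 2

If $\gamma=0$, the noise-free channel is unitary and the output lies within $2\sqrt{NT}$ of the noise-free output. If $\beta_2=0$, then $|\partial_z|q||\le|n|$, as in [1], so $|q(L,\cdot)|$ lies within $2\sqrt{NT}$ of $|x|$. In both cases, nonnegative inputs more than $4\sqrt{NT}$ apart have disjoint noise balls.

Let $k=\lfloor WT/\pi\rfloor$. For $s\in[0,1]^k$, let $x_s=s_j\sqrt P\,|\sin Wt|$ on the $j$th half-period, and let $x_s=0$ elsewhere. Then $x_s\in\mathcal X_T$ and

$$
\|x_s-x_{s'}\|^2=\frac{\pi P}{2W}|s-s'|^2.
$$

It suffices to pack the unit cube with squared distance $(32+o(1))kN/P$. A ball of that squared radius has volume at most $((64+o(1))\pi eN/P)^{k/2}$. A greedy packing gives the stated rate. ∎

## Appendix B: Proof of Theorem 3

We place $x$ between two slowly rising walls and discard the continuous spectrum. Let $t_-=2\mu$, $t_+=\Lambda-2\mu$ and $H=\varepsilon^{-8}$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put

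$$
V(t)=x(t)+\chi\Big(\frac{t-t_+}{H}\Big)+q_-\,\chi\Big(\frac{t_--t}{H}\Big),
$$

where $q_-$, of modulus one, is chosen below. The *ramps* are the intervals $[t_-,t_-+H]$ and $[t_+-H,t_+]$. Consider the self-adjoint Zakharov–Shabat problem

$$
\psi'=i\begin{pmatrix}\lambda&-V\\ \bar V&-\lambda\end{pmatrix}\psi,\qquad \lambda=\frac{\zeta+\zeta^{-1}}2,\quad \omega=\frac{\zeta-\zeta^{-1}}2. \tag{18}
$$

Its Jost solutions are fixed by $\psi^+=e^{i\omega t}(1,1/\zeta)$ for $t\ge t_+$ and $\psi^-=e^{-i\omega t}(q_-/\zeta,1)$ for $t\le t_-$. They are analytic for $\zeta\ne0$. Define $a$ by $\det(\psi^+,\psi^-)=(1-\zeta^{-2})a(\zeta)$. We use the following standard facts of direct scattering ([21, Part One, Ch. I]; see also [22, Secs. 3–4]), written in this normalization.

- **(S1)** For real $\zeta\ne0,\pm1$, one has $\psi^-(\zeta)/a=\zeta^{-1}\psi^+(1/\zeta)+r\,\psi^+(\zeta)$ with $|r|^2=1-|a|^{-2}$. Also $|a(1/\zeta)|=|a(\zeta)|$ and $|\psi^+(1/\zeta)|=|\zeta||\psi^+(\zeta)|$.
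- **(S2)** The zeros of $a$ in the upper half-plane are simple and have the form $\zeta_j=e^{i\theta_j}$, where the $\cos\theta_j$ are the eigenvalues of (18). At $\zeta_j$, one has $|a'|=\|\psi_1^+\|\|\psi_1^-\|$, and $\psi^-/a$ has residue $i\zeta_j\psi^+/\|\psi_1^+\|^2$.
- **(S3)** In the closed upper half-plane, $a$ is bounded near $0$ and $\infty$. The pair $(e^{-i\omega t}\psi_1^+,\ \zeta e^{i\omega t}\psi_1^-/a)$ tends to $(1,V(t))$ as $\zeta\to\infty$ and to $(V(t),1)$ as $\zeta\to0$.

*Step 1: Number of eigenvalues.* Decoupling (18) at $t_\pm$ changes the resolvent by an operator of bounded rank. Each half-line has at most one eigenvalue in $(-1,1)$. On $[t_-,t_+]$, the operator is a perturbation of norm at most $1$ of one with eigenvalue spacing $\pi/(t_+-t_-)$. Hence there are at most $C\Lambda$ eigenvalues.

*Step 2: The reflection is small.* Let $\zeta$ be real with $|\omega|\ge\varepsilon^2$. For real $d$ and $|p|<|d|$, the matrix $i\begin{pmatrix}d&-p\\ \bar p&-d\end{pmatrix}$ is diagonalized by

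$$
\mathsf S=\exp\begin{pmatrix}0&\phi\\ \bar\phi&0\end{pmatrix}\in SU(1,1),\qquad \phi=\frac{p}{2|p|}\operatorname{artanh}\frac{|p|}{d}.
$$

The substitution $\psi=\mathsf S\tilde\psi$ yields a system of the same form, whose off-diagonal part comes only from $\mathsf S^{-1}\mathsf S'$.

Apply this to (18). For $j\ge1$, the $j$th derivatives of $\phi$ and of $\log(\lambda^2-|V|^2)$ are $O(s^j)$. Here $s=\varepsilon^8/\min(1,\omega^2)$ on the ramps, where $\arg\phi$ is constant, and $s=\varepsilon$ between them, where $\phi$ is small. In both cases

$$
s/\sqrt{\lambda^2-|V|^2}\le C\varepsilon/|\lambda|.
$$

Each further substitution therefore multiplies the bounds on $p$ and its derivatives by $C\varepsilon/|\lambda|$. After $1002$ further substitutions, $\int|p|\,dt\le C\varepsilon^2/\lambda^2$, and the diagonal is still imaginary. Outside $[t_-,t_+]$ only the first substitution is nontrivial, and it separates the two plane waves. Hence

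$$
|r|\le C\varepsilon^2/\lambda^2\qquad\text{for }|\omega|\ge\varepsilon^2. \tag{19}
$$

The same argument shows that transfer matrices between the ramps have norm at most $C$ for all real $|\lambda|\ge1/2$.

*Step 3: Bounds on the ramps.* By symmetry it suffices to treat the right ramp and $\lambda>0$. With $y_\pm=(\psi_1\pm\psi_2)/\sqrt2$, the system reads $y_\pm'=i(\lambda\pm V)y_\mp$. For $s\ge0$ put

$$
Q=(\lambda-V+s)|y_+|^2+(\lambda+V)|y_-|^2,
$$

so that $Q'=V'(|y_-|^2-|y_+|^2)+s(|y_+|^2)'$.

For $\zeta>1$, take $s=0$. Then $Q/(\lambda-V)$ is nondecreasing and dominates $|\psi|^2$. For $\psi^+$, its value at $t_+$ is $2(\lambda+1)/\zeta\le4$. Together with Step 2, this gives

$$
|\psi^\pm|\le C\quad\text{between the ramps, for real }|\zeta|\ge1. \tag{20}
$$

For $1-H^{-2}/2\le\lambda\le1$, take $s=H^{-2}$. Then

$$
|Q'|\le\Big(\frac{V'}{\lambda-V+s}+2V'+\frac CH\Big)Q,
$$

so $Q$ varies by a factor of at most $CH^2$ along the ramp. Since $s/2\le Q/|\psi|^2\le3$, transfer matrices on a ramp have norm at most $CH^2$. Those within $[t_-,t_+]$ thus have norm at most $CH^4$.

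*Step 4: No eigenvalue is close to $\pm1$.* At $\zeta=\pm1$, the two components of each Jost solution have equal modulus. At $t=t_-+H$, both solutions have size at least $cH^{-2}$. There $\psi^+$ is independent of $q_-$, while $\psi_1^-/\psi_2^-$ is $q_-$ times a fixed number. Choose $q_-$ so that the arguments of $\psi_1^-/\psi_2^-$ and $\psi_1^+/\psi_2^+$ differ by at least $\pi/2$ for both values of $\zeta$. Then $|\det(\psi^+,\psi^-)|\ge cH^{-4}$ at $\zeta=\pm1$.

Let $\zeta=e^{i\theta}$ with $\nu=\sin\theta\le\Lambda^{-0.6}$, so that $1-|\lambda|\le\nu^2$. By Duhamel's formula, $e^{-i\omega(t_+-t_-)}\det(\psi^+,\psi^-)$ differs from its value at the nearer of $\pm1$ by at most

$$
C(H^8\Lambda\nu^2+H^4\nu)\ll H^{-4}.
$$

Hence $\nu_j:=\sin\theta_j>\Lambda^{-0.6}$ for every eigenvalue.

*Step 5: Discarding the reflection.* Let $b$ be the multisoliton with angles $\theta_j$ and $e^{-\kappa_j}=2\nu_j\|\psi_1^+(\zeta_j)\|^2$. Fix $t$ between the ramps and put

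$$
u(\zeta)=\mathsf E\prod_{j\in I}B_j(\zeta),\qquad B_j(\zeta)=\frac{\zeta-\zeta_j}{\zeta-\bar\zeta_j}.
$$

Then $|u|\le1$ on the real line, $u(\infty)=1$ and $u(0)=b(t)$. We have $B_k(1/\zeta)=\zeta_k^2/B_k(\zeta)$ and $e^{-G(\theta_j,\theta_k)}=B_k(\zeta_j)^2/\zeta_k^2$. Pairing each set containing $j$ with the same set without $j$ then gives

$$
\operatorname*{Res}_{\zeta_j}\ \zeta^{-1}u(1/\zeta)=2i\nu_j\zeta_je^{\kappa_j-2\nu_jt}\,u(\zeta_j).
$$

By (S2), the function

$$
Z(\zeta)=e^{i\omega t}\frac{\psi_1^-}{a}\,u(\zeta)-e^{-i\omega t}\psi_1^+\,\frac{u(1/\zeta)}{\zeta}
$$

therefore has no poles in the upper half-plane. It has none at $\pm1$, because $|a|\ge1$ on the real line. By (S3), $\zeta Z$ tends to $V-b$ at $\infty$ and to $b-V$ at $0$.

On the real line, (S1) gives $Z=re^{i\omega t}\psi_1^+u+\zeta^{-1}Z_1$, where $Z_1(1/\zeta)=-Z_1(\zeta)$. The second term integrates to zero over $s<|\zeta|<1/s$. Applying Cauchy's theorem to the corresponding half-annulus and letting $s\to0$ yields

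$$
V(t)-b(t)=-\frac1{2\pi i}\int_{\mathbb R}r\,e^{i\omega t}\psi_1^+\,u\,d\zeta .
$$

Fold $|\zeta|<1$ onto $|\zeta|>1$ using (S1). Then (19), (20) and $|r|\le1$ give

$$
|V-b|\le C\int_{|\zeta|>1}|r|\,d\zeta\le C\varepsilon^2.
$$

*Step 6: Confinement.* Since $\|\psi_1^+\|^2\ge e^{-2\nu_jt_+}/(2\nu_j)$, we have $w_j^+(t_+)\le1$.

Let $B=\prod_jB_j$. By (20), (S1) and (S3), the function $a(\zeta)(\zeta^2-1)/(\zeta+i)^2$ is bounded in the upper half-plane and is at most $C$ in modulus on the real line. Dividing it by $B$ and applying the maximum principle gives $|a'(\zeta_j)|\le C|B'(\zeta_j)|/\nu_j$. Moreover,

$$
4\nu_j^2|B'(\zeta_j)|^2=\exp\Big(-\sum_{k\ne j}G(\theta_j,\theta_k)\Big). \tag{21}
$$

Together with (S2) and $\|\psi_1^-\|^2\ge e^{2\nu_jt_-}/(2\nu_j)$, this shows that

$$
w_j^-(t_-)=\frac{|a'(\zeta_j)|^2}{|B'(\zeta_j)|^2}\,\frac{e^{2\nu_jt_-}}{2\nu_j\|\psi_1^-\|^2}\le\frac{C}{\nu_j^2}.
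$$

Moving outward by $\mu$ multiplies each of $w_j^\pm$ by $e^{-2\nu_j\mu}\le e^{-2\Gamma}$. So (10) holds with both weights below $1/2$.

Finally, a common shift of at most $\Lambda^{-10}$ leaves all angle differences unchanged. It changes $\log w(I)$ and $\sum_I\theta_j$ by at most $\Lambda^{-7}$ for $0\le t\le\Lambda$, so the conclusions persist. They persist under further small perturbations by continuity. ∎

## Appendix C: Proof of Theorem 4

*Step 1: Crossing one block.* For a block, let $B$ and $\omega$ be as in Appendix B, and consider $e^{i\omega(\Lambda-2\mu)}/B(\zeta)$. It has modulus $1$ on the real line and is bounded in the upper half-plane away from its poles. By (21) and (10), its residue at $\zeta_k$ has modulus

$$
2\nu_k\sqrt{w_k^+(\Lambda-\mu)\,w_k^-(\mu)}\le2\nu_k.
$$

Subtract the principal parts and apply the maximum principle. At $\zeta=e^{i\theta}$ the function is then at most $C\Lambda/\mathrm{dist}$ in modulus, where $\mathrm{dist}$ is the distance from $\theta$ to the angles of the block. For $\sin\theta\ge\frac12\Lambda^{-0.6}$ this gives

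$$
2\Lambda\sin\theta-\sum_{k\in\text{block}}G(\theta,\theta_k)\ge2\Gamma-2\log\frac{C\Lambda}{\mathrm{dist}}. \tag{22}
$$

*Step 2: Fields at slot boundaries.* Fix a soliton $j$. By (11), two slots that each contain an angle within $s$ of $\theta_j$ are at least $\min(m,\Lambda^{-8}s^{-1/2})$ apart. The slot of $j$ is one such slot. Among the next $d$ slots on either side, at most $d(1/m+\Lambda^8\sqrt s)$ therefore have $\mathrm{dist}\le s$, and none has $\mathrm{dist}<L^{-20}$. Integrating this count against $ds/s$, and using the trivial bound $d$ for $s\ge\Lambda^{-16}$, gives

$$
\sum_{\text{these $d$ slots}}\log\frac1{\mathrm{dist}}\le Cd\log\Lambda. \tag{23}
$$

At a slot boundary, let $I_0$ be the set of solitons to the right, and let $f_j$ be the field of $j$ at $I_0$. At the right end of the slot of $j$, (12) and (10) give $f_j=\log w_j^+(\Lambda)\le-\Gamma$, in terms of the weights of its block. Each further slot to the right decreases $f_j$ by the left side of (22). Likewise $f_j=-\log w_j^-(0)\ge\Gamma$ at the left end, and each further slot to the left increases $f_j$ by that expression. By (22) and (23),

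$$
f_j\le-\Gamma d\ \text{ at the $d$th boundary to the right},\qquad f_j\ge\Gamma d\ \text{ at the $d$th to the left}. \tag{24}
$$

To prove (ii), take a detuning with $|\delta_j|\le L^{-10}$. Deleting the terms $G$ between members of one species only strengthens (24). Replacing each $\theta_k$ by $\alpha_k$ afterwards changes $f_j$ by $o(1)$ and turns it into $-\ell_j-\varphi_{\alpha_j}(0,t,M^t)$. This proves (ii).

*Step 3: Concentration at slot boundaries.* Put $p_j=e^{i\theta_j}$ for $j\notin I_0$ and $p_j=e^{-i\theta_j}$ for $j\in I_0$, and let

$$
\mathsf K_{jk}=e^{-(|f_j|+|f_k|)/2}\,\frac{p_j-\bar p_j}{p_j-\bar p_k}.
$$

Cauchy's determinant formula and (24) give $w(I_0\triangle J)/w(I_0)=\det\mathsf K_J$, the principal minor on $J$. An expansion of this kind is used for the Korteweg–de Vries equation in [15]. Hence

$$
\mathsf E|I\triangle I_0|\le\det(1+2\mathsf K)-1\le\exp\Big(2\sum_{j,k}|\mathsf K_{jk}|\Big)-1.
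$$

Suppose $j$ and $k$ lie in the $d$th and $d'$th slots from the boundary. Then $|p_j-\bar p_k|\ge c\Lambda^{-15}e^{-d-d'}$. On the same side this follows from (10). On opposite sides it follows from (11), or from $L^{-20}\ge e^{-m}$ if the slots are more than $m$ apart. By (24), $\sum|\mathsf K_{jk}|\le C\Lambda^{17}e^{-\Gamma}$, and so

$$
\mathsf E|I\triangle I_0|\le e^{-\Gamma/2}. \tag{25}
$$

*Step 4: Inside a slot.* Cauchy's formula also gives $w(I)=\det\mathsf A_I$, where

$$
\mathsf A_{jk}=\frac{v_jv_k}{\sin\frac12(\theta_j+\theta_k)},\qquad v_j=\sqrt{w(\{j\})\sin\theta_j}.
$$

The matrix $-\partial_t\mathsf A_{jk}=2v_jv_k\cos\frac12(\theta_j-\theta_k)$ is positive semidefinite, and $\mathsf A\to0$ as $t\to\infty$. Therefore

$$
\Pr(j\in I)=1-[(1+\mathsf A)^{-1}]_{jj}
$$

is nonincreasing in $t$.

Apply (25) at both ends of a slot. Throughout the slot, with probability at least $1-2e^{-\Gamma/2}$, the set $I$ contains every soliton to the right of the slot and none to its left. By (12), conditionally on this event the part of $I$ in the slot has exactly the distribution that defines $b(t-t_0)$. This proves (i). ∎

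## Appendix D: Proof of Theorem 5

*Step 1: Solvability.* Let $\mathsf G$ be the matrix with entries $G(\alpha,\beta)$ off the diagonal and zeros on it. The kernel $G$ is twice the Green function of the upper half-plane, evaluated at $e^{i\alpha}$ and $e^{i\beta}$. Following Onsager [23], spread arbitrary charges uniformly over the disjoint circles of radius $h/4$ about these points. Their Green energy is nonnegative, so

$$
\mathsf G\ge-2\log(8/h)\ge-m/8. \tag{26}
$$

System (15) is equivalent to $\Phi-\mathsf GF(-\Phi)=\varphi(z,t,0)$. The left side has Jacobian $1+\mathsf GD$, where $D=\operatorname{diag}F_\alpha'(-\Phi_\alpha)$. By (26), $1+D^{1/2}\mathsf GD^{1/2}\ge\frac12$, and hence

$$
(1+\mathsf GD)^{-1}=1-\mathsf GD^{1/2}(1+D^{1/2}\mathsf GD^{1/2})^{-1}D^{1/2}=O^*(1).
$$

By Hadamard's global inverse function theorem, the left side is a diffeomorphism of $\mathbb R^g$, with an $O^*(1)$-Lipschitz inverse. This gives existence, uniqueness and the derivative bounds. At a slot boundary, $\varphi(0,t,M^t)$ solves the equation up to $O^*(1)$ by Remark 1. This gives the claim about $\bar M(0,t)$.

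*Step 2: A harmonic comparison.* Fix $(z,t)$ and $\alpha$. Let a dot denote $a\partial_t+b\partial_z$, where $a,b=O^*(1)$ are real. Put $c_\beta=-\dot{\bar M}_\beta=D_\beta\dot\Phi_\beta$.

In the variable $\lambda=\cos\theta$, the kernel $G$ is twice the Green function of the plane cut along $E_0=(-\infty,-1]\cup[1,\infty)$. Near $\lambda_\beta=\cos\beta$,

$$
G(\lambda,\lambda')=2\log\frac{2\sin^2\beta}{|\lambda-\lambda'|}+O^*\big(|\lambda-\lambda_\beta|+|\lambda'-\lambda_\beta|\big).
$$

Define

$$
u(\lambda)=\operatorname{Re}\big[(2a-4b\lambda)\sqrt{1-\lambda^2}\,\big]-\sum_{\beta\ne\alpha}c_\beta G(\lambda,\lambda_\beta).
$$

Differentiating (13) gives

$$
\dot\Phi_\alpha=u(\lambda_\alpha),\qquad \dot\Xi_\alpha=-\sin\alpha\;u'(\lambda_\alpha). \tag{27}
$$

For each $\beta\ne\alpha$ with $D_\beta>0$, spread the charge $c_\beta$ by the arcsine law over the interval centered at $\lambda_\beta$ of half-length

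$$
4\sin^2\beta\;e^{-1/(2D_\beta)}\le4e^{-m/4}.
$$

On this interval its potential is $c_\beta/D_\beta=\dot\Phi_\beta$, up to $O^*(e^{-m/4})$. The modified $u$ therefore equals $c_\alpha G(\alpha,\beta)$ there, up to the same error. Since $D_\alpha\le2/m$, we have $|c_\alpha G(\alpha,\beta)|\le\frac12|\dot\Phi_\alpha|$.

Let $E$ be the union of $E_0$ and these intervals. Subtract from the modified $u$ the bounded harmonic function on $\mathbb C\setminus E$ with the same values on $E$. The result $U_{a,b}$ is linear in $(a,b)$, harmonic off $E$, zero on $E$, and symmetric under conjugation. It differs from the first term of $u$ by a bounded function. Let $d_0$ be a small multiple of $h$, depending on $\varepsilon$. The maximum principle gives

$$
|u-U_{a,b}|\le\tfrac12|\dot\Phi_\alpha|+1/L\qquad\text{on }|\lambda-\lambda_\alpha|\le d_0. \tag{28}
$$

*Step 3: The first inequality.* The function $U_{1,0}$ is bounded below and vanishes on $E$, so it is nonnegative. In each half-plane, $U_{1,0}-2|\operatorname{Im}\lambda|$ is bounded and harmonic with nonnegative boundary values. Thus $U_{1,0}\ge2|\operatorname{Im}\lambda|$. Averaging over the circle of radius $d_0$ gives $U_{1,0}(\lambda_\alpha)\ge4d_0/\pi$. By (27) and (28), $\partial_t\Phi_\alpha\ge2d_0/3$.

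*Step 4: The second inequality.* Take $b=1$ and $a=-\partial_z\Phi_\alpha/\partial_t\Phi_\alpha=O^*(1)$, so that $\dot\Phi_\alpha=0$. By (28) and Step 3, there is an $a'=a+O^*(1/L)$ such that $U=-U_{a',1}$ vanishes at $\lambda_\alpha$. Interior gradient estimates and (27) give

$$
\dot\Xi_\alpha=\sin\alpha\;U'(\lambda_\alpha)+O^*(1/L). \tag{29}
$$

We find the sign of $U$ by a zero count of the kind used in modulation theory [24]. In the upper half-plane write $U=\operatorname{Re}f$, with $f(\lambda_\alpha)=0$ and $f=-4i\lambda^2+O(\lambda)$. Suppose $\mathbb R\setminus E$ consists of $k$ gaps, with endpoints $e_1,\dots,e_{2k}$. The derivative $f'$ is real on the gaps, imaginary on $E$, and has at most inverse square-root singularities at the endpoints. By reflection,

$$
f'=\frac{\Pi(\lambda)}{\sqrt{-\prod_j(\lambda-e_j)}}
$$

for a real polynomial $\Pi$ of degree $k+1$.

Rolle's theorem gives a zero of $\Pi$ in each gap, and two in the gap containing $\lambda_\alpha$, one on each side of it. These are all the zeros, and they are simple. Consequently $U$ has no zero in the gaps other than $\lambda_\alpha$.

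Now move leftward along the real axis. On $(1,\infty)$, $f'$ is a positive multiple of $-i$. Each endpoint multiplies its direction by $-i$, and each zero of $\Pi$ reverses it. It follows that $U\ge0$ to the right of $\lambda_\alpha$ and $U\le0$ to the left.

Thus $\operatorname{Re}[f/(\lambda-\lambda_\alpha)]$ is nonnegative on $\mathbb R$. It differs from $4\operatorname{Im}\lambda$ by a bounded function, so it is at least $4\operatorname{Im}\lambda$ in the upper half-plane. It extends symmetrically and harmonically across the gap containing $\lambda_\alpha$. Averaging over the circle of radius $d_0$ gives $U'(\lambda_\alpha)\ge8d_0/\pi$. With (29), this proves (16). ∎

## Appendix E: Proof of Theorem 6

Throughout, $\bar M,\Phi,\Xi$ are those of $X$. Label the solitons of each train by species and by rank from the right, and identify those with equal labels. Since the types agree, each soliton lies in the same window in both trains.

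*Step 1: The detuning.* Consider a group of species $\alpha$ whose window has right end $t_0$. The vector $M^{t_0}$ is the same for both trains. By (14) and Theorem 5, every $j$ in the group satisfies

$$
\ell_j+\Phi_\alpha(0,t_0)=O^*(R) \tag{30}
$$

in both trains. Hence $\Delta_j=\ell_j^Y-\ell_j^X=O^*(R)$. By the definition of type, the group average $\bar\Delta$ satisfies $|\bar\Delta|\le1/L$.

Define $\tau$ by $\Phi_\alpha(L,\tau)=\Phi_\alpha(0,t_0)$, and put $\Theta=\Xi_\alpha(0,t_0)-\Xi_\alpha(L,\tau)$. Theorem 5 gives $|\tau-t_0|=O^*(L)$ and $|\Theta|\ge c_\varepsilon hL$. Set

$$
\delta_j=\frac{\Delta_j-\bar\Delta}{\Theta}=O^*(R/L). \tag{31}
$$

These numbers sum to zero over each group. A run of consecutive ranks contains at most two incomplete groups, so its sum is $O^*(\eta)$. Finally, perturb each $\delta_j$ by at most $L^{-10}$ so that all angles are $L^{-20}$ apart. This affects none of the estimates below.

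*Step 2: The reference weights.* Fix $t\in\mathbb R$ and $z\in[L-1,L]$. Let $w$ be the weights of the detuned train $Y$. Let $\tilde w$ be obtained by deleting from (7) and (12) all terms $G$ between members of one species.

An *inversion* of $I$ is a pair $k\succ j$ of the same species with $j\in I$ and $k\notin I$. Call $I$ *ordered* if it has none. The deleted terms cancel except for one term per inversion. So if $I$ has $r$ inversions,

$$
\tilde w(I)\le w(I)\le L^{50r}\tilde w(I). \tag{32}
$$

Let $w^0$ be the corresponding reduced weights of $X$, without detuning. Writing $M=M(I)$,

$$
\log w^0(I)=-\sum_{j\in I}\ell_j^X-\varphi(z,t,0)\cdot M-\tfrac12M^{\mathsf T}\mathsf GM.
$$

Let $\mathsf P$ be the probability distribution on ordered sets proportional to $w^0$, and define

$$
q^0=\mathsf E_{\mathsf P}\exp\Big(2i\sum_{j\in I}\alpha_j\Big).
$$

This function depends only on $X$. Put

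$$
I_*=\{j:\ell_j^X+\Phi_{\alpha_j}(z,t)<0\},\qquad e_j=|\ell_j^X+\Phi_{\alpha_j}(z,t)|,\qquad \mathcal E(I)=\sum_{j\in I\triangle I_*}e_j.
$$

The set $I_*$ is ordered, and $|M_\alpha(I_*)-\bar M_\alpha|\le1$ by (15). Completing the square gives

$$
w^0(I)\propto\exp\big(-\mathcal E(I)-\tfrac12v^{\mathsf T}\mathsf Gv\big),\qquad v=M(I)-\bar M. \tag{33}
$$

Levels of one species are at least $m$ apart, so any $k$ of them contribute at least $m(k^2-1)/4$ to $\mathcal E$. Therefore

$$
|v|^2\le4g+8\mathcal E/m,\qquad |I\triangle I_*|^2=O^*(1+\mathcal E). \tag{34}
$$

By (26), $w^0(I)/w^0(I_*)\le\exp(O^*(1)-\mathcal E/2)$. Also $\sum_Ie^{-\mathcal E/4}=\prod_j(1+e^{-e_j/4})\le C^g$. Hence $\mathsf E_{\mathsf P}e^{\mathcal E/4}\le e^{O^*(1)}$, and Jensen's inequality gives

$$
\mathsf E_{\mathsf P}\,e^{s(1+\mathcal E)}=1+O^*(\eta)\qquad\text{whenever }0\le s=O^*(\eta). \tag{35}
$$

*Step 3: Comparison of fields.* Let $j$ belong to the group considered in Step 1. Its field at $I_*$ for the weights $\tilde w$ is

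$$
\kappa_j^b+2(t_j-t)\sin\theta_j+2z\sin2\theta_j+\sum_{k:\,\alpha_k\ne\alpha}\big(1_{k\succ j}-1_{k\in I_*}\big)G(\theta_j,\theta_k), \tag{36}
$$

where $\kappa_j^b$, $t_j$ and $\succ$ refer to $Y$. By (30) and Theorem 5,

$$
|t-\tau|=O^*(R+e_j).
$$

We expand (36) in the detunings.

- At zero detuning, it equals the field for $w^0$ minus $\Delta_j$.
- By Theorem 5, the coefficient of $\delta_j$ is
$$
\xi_\alpha\big(0,t_j,M(\{k\succ j\})\big)-\xi_\alpha\big(z,t,M(I_*)\big)=\Theta+O^*(R+e_j).
$$
- Within each other species, the nonzero terms of the sum form one run of consecutive ranks and have a common sign, because both sets are ordered. The terms linear in $\delta_k$, $k\ne j$, therefore total $O^*(\eta)$.
- By Theorem 5, both $|t_j-t|$ and the number of nonzero terms are $O^*(L+e_j)$. Second derivatives of $G$ between different species are $O^*(1)$. The remainder is thus $O^*((R/L)^2(L+e_j))$.

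By (31), $\delta_j\Theta-\Delta_j=O(1/L)$. So the fields of $j$ at $I_*$ for $\tilde w$ and $w^0$ differ by $O^*(\eta(1+e_j))$.

Both $\log\tilde w$ and $\log w^0$ are quadratic in the indicators of $I$, and their pair coefficients differ by $O^*(R/L)$. Expanding about $I_*$ and using (34), we may normalize $\tilde w$ and $w$ by a common factor so that

$$
\Big|\log\frac{\tilde w(I)}{w^0(I)}\Big|\le s\,(1+\mathcal E(I))\quad\text{for all }I,\qquad s=O^*(\eta). \tag{37}
$$

*Step 4: Conclusion.* Rescale all the weights so that $w^0=\mathsf P$ on ordered sets. By (32), (35) and (37),

$$
\sum_{I\text{ ordered}}|w(I)-\mathsf P(I)|=O^*(\eta).
$$

Now let $I$ have $r\ge1$ inversions, and let $\bar I$ be the ordered set with the same counts. Then $\mathcal E(I)-\mathcal E(\bar I)\ge mr$. By (32), (33) and (37),

$$
w(I)\le\mathsf P(\bar I)\,e^{s(1+\mathcal E(\bar I))}\,L^{50r}e^{-mr/2}.
$$

For given $\bar I$, such sets are indexed by $g$-tuples of integer partitions of total size $r$, so there are at most $(2g)^r$ of them. Since $m\ge\log^2L$, (35) shows that all unordered sets together have weight $O(1/L)$.

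The distribution defining $q^Y$ is therefore within $O^*(\eta)$ of $\mathsf P$ in total variation. On ordered sets, $\sum_{j\in I}\delta_j=O^*(\eta)$ by Step 1. Formula (8) now gives $q^Y=q^0+O^*(\eta)$. ∎

## References

[1] R. Rafie Borujeny and F. R. Kschischang, "A signal-space distance measure for nondispersive optical fiber," arXiv:2001.08663, 2020.

[2] P. P. Mitra and J. B. Stark, "Nonlinear limits to the information capacity of optical fibre communications," *Nature*, vol. 411, 2001.

[3] M. Secondini and E. Forestieri, "Scope and limitations of the nonlinear Shannon limit," *J. Lightw. Technol.*, vol. 35, 2017.

[4] M. I. Yousefi, G. Kramer, and F. R. Kschischang, "Upper bound on the capacity of the nonlinear Schrödinger channel," arXiv:1502.06455, 2015.

[5] M. I. Yousefi and F. R. Kschischang, "On the per-sample capacity of nondispersive optical fibers," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

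[6] G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] M. I. Yousefi, "The asymptotic capacity of the optical fiber," arXiv:1610.06458, 2016.

[8] M. Sefidgaran and M. Yousefi, "Lower bound on the capacity of the continuous-space SSFM model of optical fiber," arXiv:2011.11341, 2020.

[9] M. I. Yousefi and F. R. Kschischang, "Information transmission using the nonlinear Fourier transform, Parts I–III," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] S. Civelli, E. Forestieri, and M. Secondini, "Why noise and dispersion may seriously hamper nonlinear frequency-division multiplexing," arXiv:1705.06779, 2017.

[11] J. P. Gordon and H. A. Haus, "Random walk of coherently amplified solitons in optical fiber transmission," *Opt. Lett.*, vol. 11, 1986.

[12] G. A. El, "The thermodynamic limit of the Whitham equations," *Phys. Lett. A*, vol. 311, 2003.

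[13] G. A. El, A. M. Kamchatnov, M. V. Pavlov, and S. A. Zykov, "Kinetic equation for a soliton gas and its hydrodynamic reductions," *J. Nonlinear Sci.*, vol. 21, 2011.

[14] A. Aggarwal, "Asymptotic scattering relation for the Toda lattice," arXiv:2503.08018, 2025.

[15] B. Doyon, "Where solitons are in a KdV soliton gas," arXiv:2605.18093, 2026.

[16] V. A. Marchenko, "The Cauchy problem for the KdV equation with non-decreasing initial data," in *What Is Integrability?* Springer, 1991.

[17] Y. Tsutsumi, "$L^2$-solutions for nonlinear Schrödinger equations and nonlinear groups," *Funkcial. Ekvac.*, vol. 30, 1987.

[18] T. J. Lim and M. Franceschetti, "Information without rolling dice," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[19] V. E. Zakharov and A. B. Shabat, "Interaction between solitons in a stable medium," *Sov. Phys. JETP*, vol. 37, 1973.

[20] R. Hirota, "Direct method of finding exact solutions of nonlinear evolution equations," in *Bäcklund Transformations*, Lecture Notes in Math., vol. 515. Springer, 1976.

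[21] L. D. Faddeev and L. A. Takhtajan, *Hamiltonian Methods in the Theory of Solitons*. Springer, 1987.

[22] S. Cuccagna and R. Jenkins, "On the asymptotic stability of N-soliton solutions of the defocusing nonlinear Schrödinger equation," arXiv:1410.6887, 2014.

[23] L. Onsager, "Electrostatic interaction of molecules," *J. Phys. Chem.*, vol. 43, 1939.

[24] C. D. Levermore, "The hyperbolic nature of the zero dispersion KdV limit," *Comm. Partial Differential Equations*, vol. 13, 1988.
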